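# Budget Pacing without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget pacing systems are tuned on historical traffic. If the $T$ auctions of a day are independent, one historical day is known to be enough. We determine how many days are needed when the auctions within a day have an *arbitrary* joint distribution. Our benchmark is the best pacing controller: any rule that sets the bid multiplier as a function of time and cumulative spend, and never bids more aggressively for having spent more. With budget $B$ and $N$ historical days, the minimax regret is $\min\{B,(B^2T/N)^{1/3}\}$, up to a factor polylogarithmic in $N$ and an additive $\tilde O(\sqrt T)$. When the budget is a constant fraction of $T$, therefore, $\tilde\Theta(\varepsilon^{-3})$ days are necessary and sufficient for regret $\varepsilon B$, however large $T$ becomes. The upper bound also holds against the optimal online policy for Markov-modulated traffic, with no stationarity or mixing assumption. For multipliers on a finite grid, it holds even when the days are adversarial.

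## 1 Introduction

An advertiser with a daily budget must decide how fast to spend before she sees the rest of the day's traffic. Balseiro, Kumar, Mirrokni, Sivan and Wang (2023) asked how much history she needs. They showed that a single trace, meaning one sample per auction, gives $\tilde O(\sqrt T)$ regret when the auctions are independent with time-varying distributions. Later work extended the single-trace guarantee to many resources (Ghuge et al., 2025; Faw et al., 2026).

**The role of independence.** Independence makes all days look alike in aggregate, up to fluctuations of order $\sqrt T$. It rules out a news event, or a competitor's campaign, that moves a constant fraction of the day's auctions together. With such events no single spend curve suits every day, and the advertiser must also learn how to react when she is ahead of or behind her plan. That reaction is a function of spend for each of the $T$ periods. Parameter counting suggests that the number of traces must grow with $T$. For selling a single item to correlated buyers, it does (Jin et al., 2024).

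**Our model.** A day is a sequence of $T$ requests drawn from an unknown joint distribution, and we see $N$ independent days before the live one. We compete with every *controller*, whose multiplier $\mu_t(s)$ is arbitrary in the time $t$ and nondecreasing in the cumulative spend $s$. This class contains static multipliers and time-varying bid prices. It also contains the Dual Follow-The-Regularized-Leader (FTRL) algorithm of Balseiro et al., with any target sequence, regularizer and step size. Controllers may use side information as well.

**Our result.** For every joint distribution we obtain regret

$$\tilde O\big((B^2T/N)^{1/3}\big)+O(\sqrt T),$$

where the hidden logarithms depend only on $N$ (Theorem 2). No algorithm can improve the first term by more than these logarithms (Theorem 3). The dependence on the number of values of a side signal is also tight. The guarantee extends to the optimal online policy under Markov-modulated traffic (Corollary 1) and to distribution shift (Corollary 2).

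**Key insights.** Negative feedback makes spend curves compressible. Suppose we simulate an unknown controller by guessing its rule at each of the roughly $TB/\Delta$ pairs of a period and a spend level rounded to a multiple of $\Delta$. If the simulation falls behind the true spend, monotonicity says that the true rule would help it catch up. A gap that keeps growing must therefore be the fault of the guesses actually used. Each such event yields about $\Delta^2/B$ units of information about those guesses, so it happens only about $B^2T/\Delta^3$ times, however many days pass. Setting this count equal to $N$ gives the rate. To turn compression into reward, we learn a spend target that responds to the day's traffic and track it with a dual update.

**Scope.** The result concerns data requirements. Our algorithm is not polynomial-time, and no algorithm with this guarantee can be unless noisy parities can be detected efficiently (Proposition 3). It observes each auction's price after the auction closes. We do not improve the single-trace bound for independent requests. Without monotonicity, or with a second budget, $\Omega(T)$ traces are needed (Proposition 2).

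**Technical contributions.** The main new ingredients are the compression lemma (Lemma 3) and the matching lower bound. The lemma develops the monotonicity idea behind the dual-iterate coupling lemma of Balseiro et al. Appendix A discusses related work and the other techniques we borrow. Proofs are in Appendices C–E.

## 2 Model

**Requests and days.** Fix a horizon $T$ and a budget $B\in[1,T]$. A request $\gamma_t=(f_t,b_t,z_t)$ has a reward $f_t$, a cost $b_t$ and a signal $z_t$, with $0\le f_t\le b_t\le1$. A day is a sequence $\omega=(\gamma_1,\dots,\gamma_T)$. A policy $A$ sees $\gamma_t$ and chooses $x_t\in\{0,1\}$, subject to $\sum_t b_tx_t\le B$ on every day. It earns $R(A|\omega)=\sum_t f_tx_t\le B$.

This is the accept/reject model of Balseiro et al., in units where the largest cost and the largest rate of return equal one. Appendix B gives the translation to auctions. All maps are assumed measurable.

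**Controllers.** For each $t$, fix a class $\mathcal H_t$ of *rules*, which are $\{0,1\}$-valued functions of $(\gamma_1,\dots,\gamma_t)$.

**Definition 1.** A *controller* $\pi$ assigns a rule $\pi_{t,s}\in\mathcal H_t$ to each period $t$ and spend $s\in[0,B]$, such that $\pi_{t,s}(\omega)$ is nonincreasing in $s$ for every $\omega$. Having spent $s$, it accepts request $t$ exactly when $\pi_{t,s}(\omega)=1$ and $s+b_t\le B$.

Its cumulative spend satisfies $s_0=0$ and

$$s_t=s_{t-1}+a_t(s_{t-1}),\qquad a_t(s)=b_t\,\pi_{t,s}(\omega)\,\mathbf 1\{s+b_t\le B\}.$$

We set $a_t(s)=0$ for $s>B$, so $a_t$ is nonincreasing on $[0,\infty)$.

The main example is a *multiplier controller* with signals in $[S]=\{1,\dots,S\}$. Its rules are $\mathbf 1\{f_t\ge\mu_t(s,z_t)b_t\}$, where $\mu_t(\cdot,z)\ge0$ is nondecreasing. The case $S=1$ has no side information.

The Dual FTRL multiplier is a nondecreasing function of the spend attempted so far. With ties accepted, Dual FTRL therefore agrees with a controller until a request first fails to fit, and their rewards differ by at most one.

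**Regret.** An algorithm receives $N$ traces and then acts on a live day $\omega$. All $N+1$ days are independent draws from an unknown distribution $\mathcal P$ over whole days. We define

$$\operatorname{Regret}(A)=\sup_\pi\mathbb E[R(\pi|\omega)]-\mathbb E[R(A|\omega)].$$

For independent requests, the theorem of Balseiro et al. places this benchmark within $\tilde O(\sqrt T)$ of their fluid benchmark. More generally, monotonicity costs almost nothing if the signal is informative enough. Call the signals *sufficient* if, for every $t$, the sequences $(\gamma_1,\dots,\gamma_t)$ and $(\gamma_{t+1},\dots,\gamma_T)$ are conditionally independent given $z_t$. Let $\operatorname{OPT_{on}}$ be the optimal expected reward of an online policy that knows $\mathcal P$.

**Proposition 1.** *If the signals are sufficient, some multiplier controller earns at least $\operatorname{OPT_{on}}-\sqrt T-1$ in expectation.*

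## 3 Warmup: Learning a Target and Tracking It

We first reduce earning a policy's reward to predicting its spend. Suppose we act on $N$ days in succession, with a fresh budget each day. Rounds $(n,t)\in[N]\times[T]$ are ordered chronologically. A *forecaster* $F$ outputs a number $F_{n,t}$ that depends only on requests before round $(n,t)$.

> **Algorithm 1: Dual Tracking of a Learned Target**
>
> **Input:** finitely many finite families $\mathcal F_i$ of forecasters with values in $[-r_i,r_i]$, priors $w_i$ and rates $\eta_i>0$. Set $c=5\sqrt T+\sum_i\eta_ir_i^2$.
>
> Start each day with $Y_{n,0}=0$. Write $\delta_{n,t}=p_{n,t+1}-p_{n,t}$ for price changes. In round $(n,t)$:
>
> 1. Give each $F\in\mathcal F_i$ weight proportional to
> $$w_i(F)\exp\Big(-\eta_i\sum_{(n',t')<(n,t)}\delta_{n',t'}F_{n',t'}\Big).$$
> The target $\Lambda_{n,t}$ is the sum over $i$ of the weighted means of $F_{n,t}$.
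> 2. Set the price $p_{n,t}\in\mathbb R$ so that $c\,p_{n,t}=Y_{n,t-1}-\Lambda_{n,t}$.
> 3. Let $x'_{n,t}=\mathbf 1\{f_{n,t}\ge p_{n,t}b_{n,t}\}$ and $Y_{n,t}=Y_{n,t-1}+b_{n,t}x'_{n,t}$. Accept if $x'_{n,t}=1$ and the request fits in the remaining budget.
>
> At the end of the day set $p_{n,T+1}=\mathbf 1\{Y_{n,T}>B\}$.

For $t\ge2$, steps 1 and 2 are solved together, because $\Lambda_{n,t}$ depends on $p_{n,t}$ through $\delta_{n,t-1}$. The derivative of the $i$-th weighted mean in $p_{n,t}$ is $-\eta_i$ times a covariance. So the derivative of $\Lambda_{n,t}$ has magnitude at most $\sum_i\eta_ir_i^2<c$, and there is exactly one solution.

Let $A_n$ be the resulting policy for day $n$. It is determined by the earlier days.

**Lemma 1.** *Fix a day $\omega_n$ and drop the index $n$ from prices and targets. For any policy $\pi$ with cumulative spends $s_t$,*

$$R(\pi|\omega_n)-R(A_n|\omega_n)\le1+\frac c2-\frac c2\sum_t\delta_t^2+\sum_t\delta_t(\Lambda_t-s_{t-1})+\sum_t|\delta_t|.$$

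The negative quadratic term pays for the variance terms of exponential weights. This gives a bound in which the prices no longer appear.

**Theorem 1.** *Fix any days $\omega_1,\dots,\omega_N$ and a policy $\pi$ with cumulative spends $s_{n,t}$. Suppose forecasters $F^i\in\mathcal F_i$ satisfy $|\sum_iF^i_{n,t}-s_{n,t-1}|\le4$ in every round. Then*

$$\sum_{n=1}^N\big[R(\pi|\omega_n)-R(A_n|\omega_n)\big]\le6N\sqrt T+\sum_i\left(\frac{\ln(1/w_i(F^i))}{\eta_i}+\frac{N\eta_ir_i^2}{2}\right).$$

The forecasters $F^i$ may be chosen in hindsight. It therefore suffices to describe a controller's spend curves briefly at each level of accuracy.

## 4 Compressing Controllers

### 4.1 Coding the Rule of One Period

A *guesser* $\xi$ for period $t$ outputs a bit $\xi_n$ on day $n$, using the earlier days and the first $t$ requests of day $n$. A *code* $\nu_t$ is a distribution over finitely many guessers. The *length* of a rule $h\in\mathcal H_t$ on the days $\omega_1,\dots,\omega_N$ is

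$$-\ln\nu_t\{\xi:\ \xi_n=h(\omega_n)\text{ for all }n\in[N]\}.$$

**Lemma 2.** *There are codes, not depending on $\mathcal P$, under which every fixed rule has expected length at most $d$ on i.i.d. days, where:*

- *(a) $d=\ln(3M)$ if every $|\mathcal H_t|\le M$. Here the bound holds on every sequence of days.*
- *(b) $d=2S(1+\ln N)$ for multiplier rules with $S$ signal values.*
- *(c) $d=1+2v(1+\ln N)\ln(N+1)$ if every $\mathcal H_t$ has VC dimension at most $v$.*

### 4.2 Simulating a Controller with Few Corrections

Fix an integer scale $\Delta\in[1,B]$.

- A *cell* is a pair $(t,g)$ with $t\in[T]$ and $g\in[0,B]$ a multiple of $\Delta$. There are at most $2BT/\Delta$ cells.
- A *checkpoint* is a multiple of $\Delta$ in $\{0,\dots,T\}$.
- A *correction* $(n,\sigma,\tau,\zeta)$ consists of a day $n$, checkpoints $\sigma<\tau$ and a sign $\zeta\in\{\pm1\}$.
- A *script* is a set of corrections together with a mode, on or off.

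Every script defines a forecaster.

> **Algorithm 2: Simulator for a Script**
>
> Initialize $q_{t,g}=\nu_t$ for each cell. These distributions persist across days.
>
> On day $n$, set $\hat s_0=0$. For $t=1,\dots,T$:
>
> 1. Output $\hat s_{t-1}$. Let $g_t=\Delta\lfloor\max\{\hat s_{t-1},0\}/\Delta\rfloor$.
> 2. Observe the request. Let $\alpha_t(\xi)=b_t\xi_n\mathbf 1\{g_t+b_t\le B\}$, and let $\bar\alpha_t$ be its mean under $q_{t,g_t}$. If $g_t>B$ or the mode is off, use $\bar\alpha_t=0$. Set $\hat s_t=\hat s_{t-1}+\bar\alpha_t$.
> 3. For each correction $(n,\sigma,t,\zeta)$ in the script, in a fixed order:
>    - Add $3\zeta\Delta$ to $\hat s_t$.
>    - Set $W=\sum_{\sigma<r\le t}\bar\alpha_r$ and $\beta=\Delta/(2(W+\Delta))$.
>    - For each $r\in(\sigma,t]$ with $g_r\le B$, multiply $q_{r,g_r}(\xi)$ by $e^{\zeta\beta\alpha_r(\xi)}$ and normalize.

**Lemma 3 (Compression).** *Fix any controller $\pi$ and any $N$ days. Let $\Phi$ be the sum over cells $(t,g)$ of the lengths of the rules $\pi_{t,g}$, and let $\Gamma=20B\Phi/\Delta^2$. There is a script with at most*

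$$\min\{\Gamma,\sqrt{N\Gamma}\}$$

*corrections whose simulator satisfies $|\hat s_{n,t}-s_{n,t}|\le4\Delta$ for all $n$ and $t$.*

The first bound controls coarse scales and the second controls fine scales.

### 4.3 Putting It All Together

We run Algorithm 1 with differences between simulators at consecutive dyadic scales. To use it with traces, draw $n$ uniformly from $[N]$, replay the first $n-1$ traces, and deploy $A_n$ on the live day. Call this algorithm $A$.

**Theorem 2.** *Let $d$ be as in any case of Lemma 2. There is a universal constant $C$ such that, for every distribution $\mathcal P$ over days,*

$$\operatorname{Regret}(A)\le\mathcal E_N:=C\left(\frac{dB^2T}{N}\right)^{1/3}\sqrt{\ln(2N)}+6\sqrt T.$$

*In case (a), moreover, every sequence of days and every controller $\pi$ satisfy*

$$\frac1N\sum_{n=1}^N\big[R(\pi|\omega_n)-R(A_n|\omega_n)\big]\le\mathcal E_N.$$

For multiplier controllers, $N=\tilde O\big(ST/(B\varepsilon^3)\big)$ traces thus give regret at most $\varepsilon B+6\sqrt T$. Proposition 1 immediately gives the following.

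**Corollary 1.** *If the signals are sufficient and take $S$ values, then*

$$\operatorname{OPT_{on}}-\mathbb E[R(A|\omega)]=O\Big((SB^2T/N)^{1/3}\ln^{5/6}(2N)+\sqrt T\Big).$$

This covers traffic modulated by an observed $S$-state Markov chain. Its transitions and request distributions may be unknown and different in every period, and it need not mix.

The adversarial guarantee also gives robustness. Suppose the set of possible days is finite and carries a metric $\operatorname{dist}$, with Wasserstein distance $\mathcal W$. Define the robust reward

$$R^-(\pi|\omega)=\min_{\omega'}\{R(\pi|\omega')+\operatorname{dist}(\omega,\omega')\}.$$

**Corollary 2.** *In case (a), there is an algorithm $A'$ using $N$ traces from $\tilde{\mathcal P}$ such that, for every live distribution $\mathcal P$ and controller $\pi$,*

$$\mathbb E_{\mathcal P}[R(A'|\omega)]\ge\mathbb E_{\tilde{\mathcal P}}[R^-(\pi|\omega)]-\mathcal W(\mathcal P,\tilde{\mathcal P})-\mathcal E_N.$$

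*In particular, its regret against controllers with $1$-Lipschitz reward is at most $\mathcal E_N+2\mathcal W(\mathcal P,\tilde{\mathcal P})$.*

## 5 Lower Bounds

These bounds apply to all algorithms, including randomized ones and ones that do not output a controller.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $B\le T/4$ be an integer, and suppose*

$$D:=\min\{B,(SB^2T/N)^{1/3}\}\ge C\sqrt{B\ln(2B)}.$$

*For every algorithm there is a distribution with costs in $\{0,1\}$ on which its regret against multiplier controllers with $S$ signal values is at least $D/400$.*

Thus Theorem 2 has the right polynomial dependence on $S$, $B$, $T$ and $N$. The signals in the hard instances are not sufficient, so we do not claim that Corollary 1 is tight.

**Proposition 2.** *Let $B\le T/4$ be an integer and let $N\le T/8$. Every algorithm has worst-case regret at least $B/8$ against multipliers $\mu_t(s)$ that need not be monotone. The same holds with two budgets of size $B$, each with a multiplier nondecreasing in its own spend, where a request that fits is accepted if its reward covers its total priced cost.*

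In particular, with no assumption on $\mathcal P$, competing with the optimal online policy takes $\Omega(T)$ traces.

**Proposition 3.** *Suppose an algorithm runs in time $\operatorname{poly}(T,N)$ and, for $B=T/3$ and some fixed $a>0$, has regret $O(T(N^{-a}+T^{-a}))$ against multiplier controllers. Then parities of two or more uniform bits, with noise rate $1/4$, can be distinguished from random labels in polynomial time.*

---

# Electronic Companion

## A Related Work

Jiang, Li and Zhang (2020) obtained regret bounds that degrade with the Wasserstein error of estimated request distributions. Balseiro et al. (2023) reduced the data requirement to one trace. Ghuge et al. (2025) treated many resources, and Faw et al. (2026) obtained nearly optimal budget requirements. Feng et al. (2026) and Xu et al. (2026) obtained polylogarithmic regret under additional structure. These single-trace guarantees assume independence across periods. For correlated demand, Jiang (2023) assumes a known Markov model, and Cetin et al. (2025) assume a simulator.

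Two papers are closest in allowing arbitrary dependence within a sampled trajectory. Jin et al. (2024) show that learning time-varying prices for one item takes $\tilde\Theta(T/\varepsilon^2)$ trajectories. Xie, Ma and Xin (2024) prove a horizon-free $N^{-1/2}$ rate for base-stock inventory policies, which have one parameter per period. Our controllers have a whole feedback function per period, and Theorem 3 shows that the exponent is different.

Stradi et al. (2025) study adversarial allocation with a given spending plan. Braverman et al. (2026) obtain regret $O(D\sqrt{\log F})$ for fractional allocation against $F$ experts whose cumulative spends stay within $D$ of a common schedule. They also choose the expert weights and the price jointly. Theorem 1 is a multiscale variant of that principle. Their bound does not directly give ours, since controllers can be $\Theta(B)$ apart in spend and are exponentially numerous even after discretization.

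We borrow several learning techniques:

- The mistake-driven multiplicative update follows Littlestone (1988).
- Indexing experts by their mistakes is due to Ben-David, Pál and Shalev-Shwartz (2009).
- Chaining exponential weights goes back to Cesa-Bianchi and Lugosi (1999).
- Lemma 2 is a form of the stochastic sequential covering of Wu et al. (2023).
- Proposition 3 adapts the parity reductions of Kalai et al. (2008) and Goel et al. (2019).

## B Application to Budget Pacing

Consider second-price auctions with value $v_t$ and highest opposing bid $o_t\le1$, where $v_t-o_t\le\kappa o_t$ and ties favor the advertiser. If $v_t\ge o_t$, put $f_t=(v_t-o_t)/\kappa$ and $b_t=o_t$. Otherwise put $f_t=b_t=0$.

Bidding $v_t/(1+\kappa\max\{p,0\})$, capped at the remaining budget, implements the decision at price $p$. Algorithm 1 computes its price before the request arrives, so the bid does not use $o_t$. The simulators use $o_t$ after the auction, whether it was won or lost. In units of utility, all regret bounds are multiplied by $\kappa$.

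## C Missing Proofs from Sections 2 and 3

### C.1 Proof of Proposition 1

Let $\psi$ vanish on $(-\infty,B-\sqrt T]$. Let its derivative rise linearly from $0$ to $1$ on $[B-\sqrt T,B]$ and equal $1$ afterwards. Then $\psi(s)\ge(s-B)^+$ everywhere, and $\psi(s)\le\sqrt T/2$ for $s\le B$. Define $V_T(s,z)=-\psi(s)$ and

$$V_{t-1}(s,z)=\mathbb E\Big[\max_{x\in[0,1]}\{f_tx+V_t(s+b_tx,z_t)\}\ \Big|\ z_{t-1}=z\Big],$$

with no conditioning for $V_0$. By sufficiency, this is the dynamic program for reward minus terminal penalty. Hence $V_0(0)\ge\operatorname{OPT_{on}}-\sqrt T/2$.

By backward induction, $V_t$ is concave and nonincreasing in $s$. Also $V_t+s^2/(2\sqrt T)$ is convex, since this property is preserved by translations, suprema and expectations. So $V_t$ is differentiable in $s$, and $\mu_t=-\partial_sV_t$ is nonnegative and nondecreasing. For $u\in[0,1]$,

$$-\frac1{2\sqrt T}\le V_t(s+u,z)-V_t(s,z)+\mu_t(s,z)u\le0.$$

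The choice $x=\mathbf 1\{f_t\ge\mu_t(s,z_t)b_t\}$ therefore attains each maximum to within $1/(2\sqrt T)$. If we make these choices ignoring the budget, the reward $U$ and spend $Y$ satisfy

$$\mathbb E[U-\psi(Y)]\ge V_0(0)-\sqrt T/2.$$

The controller with multipliers $\mu_t$ makes the same choices until a request first fails to fit. By then it has spent more than $B-1$. It therefore earns at least $U-(Y-B)^+-1\ge U-\psi(Y)-1$. ∎

### C.2 Proof of Lemma 1

Let $U=\sum_tf_tx'_t$ and $Z_t=Y_t-s_t$. Since $x'_t$ maximizes $(f_t-p_tb_t)x$ over $x\in\{0,1\}$, summation by parts gives

$$U-R(\pi|\omega_n)\ge\sum_tp_t(Z_t-Z_{t-1})=p_{T+1}Z_T-\sum_t\delta_tZ_t.$$

If some attempted request does not fit, the algorithm's actual spend exceeds $B-1$. Using $f_t\le b_t$ and $s_T\le B$, we get

$$U-R(A_n|\omega_n)\le1+(Y_T-B)^+\le1+p_{T+1}Z_T.$$

Subtracting yields $R(\pi|\omega_n)-R(A_n|\omega_n)\le1+\sum_t\delta_tZ_t$.

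By step 2,

$$Z_t=cp_t+(\Lambda_t-s_{t-1})+(Z_t-Z_{t-1}),$$

and $|Z_t-Z_{t-1}|\le1$. The lemma now follows from

$$2\sum_t\delta_tp_t=p_{T+1}^2-p_1^2-\sum_t\delta_t^2\le1-\sum_t\delta_t^2.\qquad∎$$

### C.3 Proof of Theorem 1

Unindexed sums run over all $NT$ rounds. Let $Q=\sum\delta_{n,t}^2$, and let $\bar F^i_{n,t}$ be the weighted mean for family $i$.

By Hoeffding's lemma, round $(n,t)$ changes the logarithm of that family's total unnormalized weight by at most $-\eta_i\delta_{n,t}\bar F^i_{n,t}+\eta_i^2r_i^2\delta_{n,t}^2/2$. The total weight starts at one and ends at no less than the final weight of $F^i$. Hence

$$\sum\delta_{n,t}(\bar F^i_{n,t}-F^i_{n,t})\le\frac{\ln(1/w_i(F^i))}{\eta_i}+\frac{\eta_ir_i^2}{2}Q.$$

Sum this over $i$, sum Lemma 1 over days, and use the approximation hypothesis. The total regret is at most

$$N+\frac{cN}2-\frac c2Q+\sum_i\left(\frac{\ln(1/w_i(F^i))}{\eta_i}+\frac{\eta_ir_i^2}2Q\right)+5\sum|\delta_{n,t}|.$$

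Since $2|\delta|\le\sqrt T\delta^2+1/\sqrt T$, the last term is at most $\frac52\sqrt T(Q+N)$. The terms in $Q$ cancel by the choice of $c$. Finally, $N+5N\sqrt T\le6N\sqrt T$. ∎

## D Missing Proofs from Section 4

### D.1 Proof of Lemma 2

**(a)** Use the uniform distribution on $\mathcal H_t$.

**(b)** Let $\rho_n=f_{n,t}/b_{n,t}$, with $\rho_n=\infty$ if the cost is zero. For each $u\in\{0,1\}^N$ define a guesser that, on day $n$, looks at the earlier days with the same period-$t$ signal:

- It outputs $1$ if it output $1$ on such a day with ratio at most $\rho_n$.
- Failing that, it outputs $0$ if it output $0$ on such a day with ratio at least $\rho_n$.
- Otherwise it outputs $u_n$.

Draw $u$ uniformly. Fix a rule $h$, and call day $n$ *fresh* if the third case applies when the earlier outputs are those of $h$. The guesser agrees with $h$ throughout exactly when $u_n=h(\omega_n)$ on all fresh days. So the length of $h$ is $\ln2$ times the number of fresh days.

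Among the first $n$ days with its signal, a fresh day $n$ has the unique smallest accepted ratio or the unique largest rejected ratio. At most $2S$ of the first $n$ days have this property. By exchangeability, day $n$ is fresh with probability at most $2S/n$. Summing over $n$ gives the bound.

**(c)** We use the one-inclusion theorem of Haussler, Littlestone and Warmuth (1994). For a class of VC dimension $v$ there is a deterministic predictor such that, for any distribution and any target in the class, its probability of error on the $n$-th i.i.d. example, given the first $n-1$ labeled examples, is at most $2v/n$.

For $J\subseteq[N]$, define a guesser that runs this predictor with its own earlier outputs as labels and flips the prediction on days in $J$. On inconsistent labels the predictor may be arbitrary. Include each day in $J$ independently with probability $1/(N+1)$. A set $J$ then has probability at least $e^{-1}(N+1)^{-|J|}$.

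If $J$ is the set of the predictor's mistakes on $h$, the guesser reproduces $h$. For this set, $\mathbb E|J|\le2v(1+\ln N)$. ∎

### D.2 Proof of Lemma 3

**Constructing the script.** Start with the mode on, and add corrections in chronological order. Within a day, let $e_t^-$ and $e_t$ be the values of $s_t-\hat s_t$ before and after step 3. Both spends grow by an amount in $[0,1]$, so $|e_t^--e_{t-1}|\le1$.

At a checkpoint $\tau$ with $|e_\tau^-|>3\Delta$, issue one correction. Its sign $\zeta$ is that of $e_\tau^-$. Its start $\sigma$ is the last earlier checkpoint of the day with $\zeta e_\sigma\le2\Delta$, which exists because $e_0=0$.

By induction, $|e_t|\le3\Delta$ at checkpoints, both errors are always at most $4\Delta$ in absolute value, and $|e_\tau|\le\Delta$ after a correction. This proves the accuracy claim. It also shows that no correction occurs strictly between $\sigma$ and $\tau$. The intervals $(\sigma,\tau]$ within a day are therefore disjoint.

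**Each correction exposes wrong guesses.** Fix a correction and a time $r\in[\sigma,\tau)$. The first checkpoint $r'>r$ is at most $\Delta$ periods away and has $\zeta e_{r'}^->2\Delta$. Thus $\zeta e_r>\Delta$. In particular,

$$\Delta<\zeta(e_\tau^--e_\sigma)<3\Delta.\tag{1}$$

Now take $r\in(\sigma,\tau]$. If $\zeta=1$, then $s_{r-1}\ge\max\{\hat s_{r-1},0\}\ge g_r$. If $\zeta=-1$, then $s_{r-1}<\hat s_{r-1}-\Delta\le g_r$. In both cases monotonicity gives $\zeta a_r(g_r)\ge\zeta a_r(s_{r-1})$. Consequently,

$$\zeta\sum_{\sigma<r\le\tau}\big(a_r(g_r)-\bar\alpha_r\big)\ge\zeta(e_\tau^--e_\sigma)>\Delta.\tag{2}$$

**Each correction makes progress.** Let $C_{t,g}$ be the set of guessers that agree with $\pi_{t,g}$ on all $N$ days. Consider the potential $\sum_{t,g}-\ln q_{t,g}(C_{t,g})$. It is nonnegative and starts at $\Phi$.

Every $\xi\in C_{r,g_r}$ has $\alpha_r(\xi)=a_r(g_r)$. By disjointness, $q_{r,g_r}$ has not changed since $\bar\alpha_r$ was computed. Since $\beta\le1/2$, $\alpha_r\in[0,1]$, and $e^u\le1+u+u^2$ for $|u|\le1$,

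$$\ln\mathbb E_{q_{r,g_r}}e^{\zeta\beta\alpha_r}\le\zeta\beta\bar\alpha_r+\beta^2\bar\alpha_r.$$

Periods with $g_r>B$ contribute zero to the sum in (2). The correction therefore lowers the potential by at least

$$\zeta\beta\sum_{\sigma<r\le\tau}\big(a_r(g_r)-\bar\alpha_r\big)-\beta^2W\ \ge\ \beta\Delta-\beta^2W\ \ge\ \frac{\Delta^2}{4(W+\Delta)}.\tag{3}$$

**Counting corrections.** Let $m$ be their number. If $m=0$ we are done. Otherwise put $k=\min\{m,\lfloor NB/\Delta\rfloor\}\ge1$, and note that $\Delta k\le B\min\{k,N\}$.

Each correction has $W=(s_\tau-s_\sigma)-(e_\tau^--e_\sigma)$. By (1), $W+\Delta\le s_\tau-s_\sigma+4\Delta$. The first $k$ corrections occupy disjoint intervals on at most $\min\{k,N\}$ days, and the controller spends at most $B$ per day. Their values of $W+\Delta$ thus sum to at most $5B\min\{k,N\}$. By (3) and Cauchy–Schwarz,

$$\Phi\ge\frac{\Delta^2k^2}{20B\min\{k,N\}}.$$

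Hence $k\le\min\{\Gamma,\sqrt{N\Gamma}\}$, which finishes the proof if $k=m$.

If $k<m$, build the script again with the mode off and the same trigger for corrections. The accuracy argument is unchanged. Now $\hat s$ moves only through upward corrections of size $3\Delta$, and it never exceeds $s\le B$. This script has at most $\lfloor NB/\Delta\rfloor=k$ corrections. ∎

### D.3 Proof of Theorem 2

Put $D=(dB^2T/N)^{1/3}$. We may assume $D\le B$, since regret never exceeds $B$. As $d\ge1$, this gives $T/B\le N$ and $T/D\le N$. Also $B/\sqrt N\le D$.

**The families.** Let $\Delta_i=2^i$, and choose $I$ with $2^{I-1}\le B<2^I$. At scale $i<I$, the number $K_i$ of possible corrections is at most $2NT^2/\Delta_i^2$. Draw a script by choosing its mode uniformly and including each correction independently with probability $1/(K_i+1)$. A script with $m$ corrections has negative log-probability at most $2+mL_i$, where

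$$L_i=\ln(3NT^2/\Delta_i^2).$$

At scale $I$, use only the constant forecaster $0$. Its error is at most $B\le4\Delta_I$.

For $0\le i<I$, a member of $\mathcal F_i$ is a scale-$i$ simulator minus a scale-$(i+1)$ simulator, clipped to $[-r_i,r_i]$ with $r_i=12\Delta_i$. Let $w_i$ be the product prior.

**The comparator.** Fix $\pi$ and take the scripts of Lemma 3. Consecutive simulators differ by at most $4\Delta_i+4\Delta_{i+1}=r_i$, so their differences $F^i$ are never clipped. These differences sum to the scale-$0$ simulator, whose error is at most $4$. Theorem 1 therefore applies.

At scale $\Delta$, Lemma 2 gives $\mathbb E\Phi\le2BTd/\Delta$, and hence $\mathbb E\Gamma\le40N(D/\Delta)^3$. Write $u_i=D/\Delta_i$. By Lemma 3 and Jensen's inequality, the expected number of corrections at scale $i$ is at most $40N\min\{u_i^3,u_i^{3/2}\}$. Both $u_i$ and $L_i$ decrease with $i$, so

$$\mathbb E\ln\frac1{w_i(F^i)}\le H_i:=4+80N\min\{u_i^3,u_i^{3/2}\}L_i.$$

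**Summing over scales.** Choose $\eta_i=\sqrt{2H_i/N}/r_i$. By Theorem 1, the expected average regret is at most $6\sqrt T$ plus

$$\sum_ir_i\sqrt{\frac{2H_i}N}=O\left(\frac B{\sqrt N}+D\sum_i\min\{u_i^{1/2},u_i^{-1/4}\}\sqrt{L_i}\right).$$

We have $L_i\le\ln(3N^3)+2\max\{\ln u_i,0\}$. The $u_i$ form a geometric sequence, so the last sum is $O(\sqrt{\ln(2N)})$. This gives the bound $\mathcal E_N$.

In case (a), the length bounds hold on every sequence of days, and so does the conclusion. For i.i.d. days, $A_n$ is independent of $\omega_n$. The expected average reward of $A_1,\dots,A_N$ therefore equals the expected live reward of $A$. Taking the supremum over $\pi$ completes the proof. ∎

### D.4 Proof of Corollary 2

On day $n$, replay a day $\omega_n'$ that attains the minimum defining $R^-(A_n|\tilde\omega_n)$, in place of the trace $\tilde\omega_n$. Theorem 2 holds for every sequence of days, so

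$$\begin{aligned}\sum_nR^-(A_n|\tilde\omega_n)&\ge\sum_n\big[R(\pi|\omega'_n)+\operatorname{dist}(\tilde\omega_n,\omega'_n)\big]-N\mathcal E_N\\&\ge\sum_nR^-(\pi|\tilde\omega_n)-N\mathcal E_N.\end{aligned}$$

The policy $A_n$ is independent of $\tilde\omega_n$. Conditionally on $A_n$, an optimal coupling gives

$$\mathbb E_{\mathcal P}R(A_n|\omega)\ge\mathbb E_{\tilde{\mathcal P}}R^-(A_n|\omega)-\mathcal W(\mathcal P,\tilde{\mathcal P}).$$

Let $A'$ deploy $A_n$ for a uniform $n$. This proves the first claim. If the reward of $\pi$ is $1$-Lipschitz, then $R^-(\pi|\cdot)=R(\pi|\cdot)$, and its means under the two distributions differ by at most $\mathcal W(\mathcal P,\tilde{\mathcal P})$. ∎

## E Missing Proofs from Section 5

Unless stated otherwise, requests have cost one, and unused periods have $f_t=b_t=0$.

Each construction ends with an *evening* containing $B-s^*$ requests of reward $1$. Suppose all earlier requests have reward $1/2$. A policy that spends $s$ before the evening earns at most

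$$\frac s2+\min\{B-s,B-s^*\}=B-\frac{s^*}2-\frac{|s-s^*|}2.\tag{4}$$

Equality holds if it accepts every evening request that fits. So the policy's task is to predict $s^*$.

### E.1 Proof of Theorem 3

**Parameters.** Set

$$\ell=\lfloor D/50\rfloor,\quad K=2\lfloor B/4\rfloor,\quad w=\Big\lfloor\frac T{2B}\Big\rfloor,\quad G=\Big\lfloor\frac B{8\ell}\Big\rfloor,\quad m=w\Big\lfloor\frac{K^2}{16\ell^2}\Big\rfloor.$$

For $C$ large enough, $\ell\ge\max\{24,4\sqrt{B\ln B}\}$ and $B/3\le K\le B/2$. Every quantity under a floor is at least one.

There are $SG$ groups, indexed by $z\in[S]$ and $j\in\{0,\dots,G-1\}$. Each contains $m$ types of day. The number of types is

$$SGm\ge S\cdot\frac B{16\ell}\cdot\frac T{4B}\cdot\frac{B^2}{288\ell^2}=\frac{SB^2T}{18432\,\ell^3}\ge4N.$$

**A random instance.** Give each type $i$ an independent uniform label $y_i\in\{\pm1\}$. Let $v_j=\frac12+\frac j{2BG}$ for $0\le j\le G$. A type in group $(z,j)$ has signal $z$ throughout, and three phases:

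1. The *morning* has $B$ periods and contains $4\ell j$ requests of reward $1/2$.
2. The *afternoon* has $K$ windows, each made of $w$ pairs of periods. Each window contains one request of reward $v_j$. Its position is uniform, independent across types and windows, and independent of the labels.
3. The *evening* has $B$ periods, with $s_i^*=4\ell j+K/2+y_i\ell\in[0,B]$.

The total length is $2B+2wK\le T$. Positions and labels are drawn once, and $\mathcal P$ is uniform over the resulting types.

Before the evening, every request fits in the budget. Since $v_j\le\frac12+\frac1{2B}$, a policy earns at most (4) plus $1/2$. It earns at least (4) if it accepts every evening request that fits.

**The algorithm's error.** With probability at least $3/4$, the live type is absent from the traces. Its label is then independent of everything the algorithm sees before the evening. The two possible values of $s_i^*$ are $2\ell$ apart. Thus

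$$\mathbb E|s-s_i^*|\ge3\ell/4.\tag{5}$$

**Selecting periods.** For each group we select one period from every pair, by a vote. Name the two periods of a pair $\pm1$. Each type $i$ of the group whose request falls in that pair, on side $\chi_i$, casts the vote $y_i\chi_i$. The majority side wins, with ties broken by a fair coin.

Given the labels, the votes are independent uniform signs. If a type has $n$ fellow voters, the correlation between its vote and the winner is

$$2^{-n}\binom n{\lfloor n/2\rfloor}\ge\frac1{\sqrt{2(n+1)}}.$$

Here $n$ is binomial with mean $(m-1)/w$. By Jensen's inequality, the average correlation satisfies

$$\bar\theta\ge\big(2(m/w+1)\big)^{-1/2}\ge\theta:=2\ell/K.$$

In each pair, independently, select the winner with probability $\theta/\bar\theta$ and a uniform side otherwise. Given the labels, type $i$'s request then lies in a selected period with probability $(1+y_i\theta)/2$, independently across windows.

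Let $X_k$ count these events in the first $k$ windows. By Hoeffding's maximal inequality,

$$\big|X_k-k/2-y_i\ell k/K\big|\le\ell/8\quad\text{for all }k\le K,\tag{6}$$

except with probability at most $2e^{-\ell^2/(32K)}\le2/B$.

**The controller.** Use multiplier $0$ in the morning and evening. In window $k$, define

$$J(s)=\left\lfloor\frac{s-(k-1)/2}{4\ell}+\frac12\right\rfloor,$$

clipped to $\{0,\dots,G-1\}$. Set $\mu_t(s,z)=v_{J(s)}$ if period $t$ is selected for group $(z,J(s))$, and $\mu_t(s,z)=v_{J(s)+1}$ otherwise. The multiplier is constant where $J(s)=j$, with value in $[v_j,v_{j+1}]$. It is therefore nondecreasing in $s$.

Suppose (6) holds for a type in group $(z,j)$. We claim that its spend before window $k$ is $4\ell j+X_{k-1}$. This holds for $k=1$. If it holds for $k$, then $|X_{k-1}-(k-1)/2|\le9\ell/8<2\ell$ gives $J(s)=j$. The controller then accepts the window's request exactly when its period is selected, which proves the claim for $k+1$.

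So on (6) the controller enters the evening within $\ell/8$ of $s_i^*$. Its expected error is at most $\ell/8+2$. With (4) and (5), the regret averaged over instances is at least

$$\frac12\Big(\frac{3\ell}4-\frac\ell8-2\Big)-\frac12\ge\frac\ell4\ge\frac D{400}.$$

Some fixed instance attains this bound. ∎

### E.2 Proof of Proposition 2

Use $\lfloor T/2\rfloor\ge2N$ equally likely types, with independent uniform targets $s_i^*\in\{0,B\}$. In the first $\lfloor T/2\rfloor$ periods, type $i$ has a single request of reward $1/2$, in period $i$. Then come $B$ requests of reward $1/2$, followed by the evening.

A non-monotone multiplier can accept the first request exactly when $s_i^*=B$, and accept the middle requests that fit exactly when its spend is positive. It enters the evening with $s=s_i^*$.

The live type is unseen with probability at least $1/2$. The algorithm's expected error is then at least $B/2$. By (4), its regret is at least $B/8$.

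With two budgets, give the first request reward $0$ and cost $(0,1)$, and accept it exactly when $s_i^*=0$. Give the middle requests cost $(1,1/(2B))$ and the evening requests cost $(1,0)$. In the middle phase, set the first multiplier to $0$ and the second to $2B\cdot\mathbf 1\{s^{(2)}\ge1\}$, where $s^{(2)}$ is the spend from the second budget. Both are monotone, and the spend from the first budget again equals $s_i^*$ before the evening. The same bound follows. ∎

### E.3 Proof of Proposition 3

Given an example $(x,y)\in\{0,1\}^n\times\{\pm1\}$, build a day with $B=nL$ and $T=3B$:

1. The first phase has $n$ blocks of $L$ periods. Block $i$ is filled with requests of reward $1/2$ if $x_i=1$, and is empty otherwise.
2. The second phase has $B$ requests of reward $1/2$.
3. The evening has $B$ requests of reward $1$ if $y=-1$, and is empty otherwise.

A policy spending $s$ before the evening earns at most $B\mathbf 1\{y=-1\}+sy/2$. Equality holds if it accepts every evening request that fits.

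Suppose $x$ is uniform and $y$ is a noisy parity on a set $J$ of size $k\ge2$. Write $X=\sum_{i\in J}x_i$. For an integer $\theta\in[1,k-1]$, a controller can accept exactly the blocks in $J$, and then accept second-phase requests while its spend is below $L\theta$. Its spend is $s=L\max\{X,\theta\}$.

The second difference of $j\mapsto\max\{j,\theta\}$ is $\mathbf 1\{j=\theta-1\}$. Taking $k-2$ further differences gives

$$\mathbb E\big[(-1)^X\max\{X,\theta\}\big]=(-1)^{\theta-1}2^{-k}\binom{k-2}{\theta-1}.$$

For an odd $\theta$ near $k/2$, this is $\Omega(k^{-1/2})$. The noise halves the correlation, so this controller has $\mathbb E[sy]=\Omega(Tn^{-3/2})$.

Choose $L$ and $N$ to be sufficiently large polynomials in $n$. The assumed regret bound then forces the learned policy to have $\mathbb E[sy]=\Omega(Tn^{-3/2})$ as well. If instead the labels are uniform and independent of $x$, every algorithm has $\mathbb E[sy]=0$. Polynomially many independent runs distinguish the two cases. ∎
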